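# Optimal Language-Preserving Valuations in L-PTA and U-PTA with Integer Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the timing bounds of a parametric timed automaton can be tightened without changing its untimed language. We consider nondeterministic automata over dense time whose parameters are integer-valued and are all upper bounds (U-PTA) or all lower bounds (L-PTA), and we take the language of their finite runs. We show that the set of valuations with the same language as a reference valuation is computable. Its optimal elements can be non-elementary: with $k$ parameters, their worst-case value is a tower of exponentials over the largest constant, of height $k-1$ for U-PTA and $k$ for L-PTA. Deciding equality of two such sets is TOWER-complete, whereas deciding whether the set has a second element is 2-EXPSPACE-complete. The same results hold for traces of finite runs. For the language of maximal runs, the existence of a second element is undecidable in both classes, even with one parameter.

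## 1 Introduction

**Language Preservation.** The constants of a timed automaton [AD94] are design choices, which one may want to improve while keeping the same sequences of actions. André, Lime and Markey [ALM20] express this with parametric timed automata (PTA) [AHV93]. Their *language-preservation problem* asks whether some valuation other than a reference one gives the same untimed language. They prove it undecidable for PTA, whether the language is defined by maximal runs or by all finite runs. They also obtain undecidability for L/U-PTA [HRSV02], where each parameter is used only as a lower bound or only as an upper bound.

**L-PTA and U-PTA.** These are the L/U-PTA whose parameters are all of one kind. For integer parameters, Bozzelli and La Torre [BLT09] compute the valuations that admit an accepting run, using a threshold beyond which the answer no longer changes. The language has no such threshold, since it may change at every integer [ALM20]. The positive result of [ALM20] for these classes concerns deterministic automata with one integer parameter, and compares the reference value with its two neighbours. The other cases are left open there.

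With several parameters, looking at neighbours is not enough, because relaxing one bound may compensate for tightening another. This suggests a question that does not seem to have been considered: *which language-preserving valuations cannot be tightened any further, and how large can they be?*

**Our Contributions.** We answer this question for L-PTA and U-PTA with integer parameters and the language of finite runs. There is no restriction on nondeterminism or on the number of clocks or parameters.

1. The language-preserving valuations form a computable finite union of boxes.
2. In the worst case, each parameter adds exactly one exponential to the optimal valuations. The lower bound uses three clocks.
3. Equality of two such sets with $k$ parameters is $k$-EXPSPACE-complete for U-PTA and $(k+1)$-EXPSPACE-complete for L-PTA. It is TOWER-complete when $k$ is not fixed.
4. The language-preservation problem is EXPSPACE-complete for one parameter, and 2-EXPSPACE-complete for two or more.

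We also show that the restriction to finite runs is needed. For maximal runs, language preservation is undecidable for both L-PTA and U-PTA with one parameter.

Our upper bounds use *limitedness* of automata with counters [Kir05, Boj15]. The closest earlier use that we know of is by Abdulla, Krcal and Yi [AKY10], who decide whether some sampling rate preserves the untimed language of a timed automaton. Sankur [San11] studies preservation under a uniform enlargement of guards. Both problems have a single unknown, while the towers found here come from the interaction of several.

**Outline.** Section 2 gives the definitions. Section 3 computes the language-preserving valuations, and Section 4 builds non-elementary optimal ones. Section 5 determines the complexity of the decision problems. Section 6 treats maximal runs, and Section 7 concludes.

## 2 Definitions

### 2.1 Parametric Timed Automata

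Fix finite sets of clocks and of parameters $p_1,\dots,p_k$. An *atom* has the form $\xi\bowtie c$ or $\xi\bowtie p+c$, where $\xi$ is a clock or $0$, $p$ is a parameter, $c\in\mathbb Z$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$. Atoms of the second form are *parametric*. A *guard* is a conjunction of atoms.

A PTA $\mathcal A$ has finitely many locations, one of them initial, and finitely many edges. Each edge carries a guard, a letter and a set of clocks to reset. We omit invariants: provided the initial one holds at time $0$, they can be moved into the guards of the adjacent edges.

A PTA is a *U-PTA* if its parametric atoms use only $<$ and $\le$, and an *L-PTA* if they use only $>$ and $\ge$. Except in Section 6, *valuations* are vectors in $\mathbb N^k$, ordered componentwise.

### 2.2 Languages and Traces

A *path* is a sequence $e_1\dots e_r$ of consecutive edges starting in the initial location. A *timing* is a sequence of reals $0=t_0\le t_1\le\dots\le t_r$, and $t_i-t_{i-1}$ is the *delay* of $e_i$.

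An atom of $e_i$ on a clock constrains $t_i-t_j$, where $e_j$ is the last earlier edge resetting that clock ($j=0$ if there is none). For an atom on $0$ we take $j=i$. If the atom is parametric, we call $(j,i)$ a *test*, and say that it *lasts* $t_i-t_j$.

A path is *feasible* under a valuation $u$ if some timing satisfies all its atoms. The language $\mathrm{Lang}(u)$ is the set of words labelling feasible paths. This is the prefix-closed variant considered in [ALM20]. It grows with $u$ in a U-PTA and shrinks with $u$ in an L-PTA.

The *trace* of a path records its locations as well as its letters.

### 2.3 Problems

**Definition 2.1.** The *class* of a reference valuation $v$ is
$$\mathrm{Pres}(\mathcal A,v)=\{u\in\mathbb N^k\mid \mathrm{Lang}(u)=\mathrm{Lang}(v)\}.$$
Its *optimal* valuations are its minimal elements for a U-PTA, and its maximal elements for an L-PTA.

The *preservation problem* asks whether the class contains some $u\neq v$. The *class-equality problem* asks whether $\mathrm{Pres}(\mathcal A,v)=\mathrm{Pres}(\mathcal A',v')$, for two automata of the same kind over the same parameters.

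Numbers are written in binary. We write $h$ for the size of $\mathcal A$ when each constant counts as one symbol. We write $M\ge2$ for a bound on the absolute values of the constants and on the entries of $v$. The region automaton [AD94] recognises $\mathrm{Lang}(v)$ with $M^{\mathrm{poly}(h)}$ states.

Let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. The class $j$-EXPSPACE corresponds to space $\exp_j(\mathrm{poly}(n))$. TOWER-completeness is under elementary reductions [Sch16].

## 3 Computability of the Preservation Classes

Let $K=\mathrm{Lang}(v)$. The class of $v$ is the intersection of
$$\mathrm{Sub}=\{u\mid \mathrm{Lang}(u)\subseteq K\}\qquad\text{and}\qquad \mathrm{Sup}=\{u\mid K\subseteq \mathrm{Lang}(u)\}.$$
In a U-PTA, Sub is downward closed and Sup is upward closed. In an L-PTA it is the reverse.

An integer $N$ is a *cut-off* for $S\subseteq\mathbb N^k$ if $u\in S\iff\min(u,N)\in S$ for all $u$, the minimum being taken entrywise.

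**Theorem 3.1.** *There is a polynomial $\gamma=\gamma(h)\ge 1$ such that, for every L-PTA or U-PTA with $k\ge1$ integer parameters:*

1. *Sub has the cut-off $N_\subseteq=2^{M^\gamma}$;*
2. *Sup has the cut-off $N_\supseteq=\exp_{k-1}(M^\gamma)$ for a U-PTA, and $N_\supseteq=\exp_k(M^\gamma)$ for an L-PTA.*

**Corollary 3.2.** *For these automata, $\mathrm{Pres}(\mathcal A,v)$ is a computable finite union of boxes (products of intervals). The entries of its optimal valuations are at most $N_\supseteq$.*

*Proof.* The class has the cut-off $\max(N_\subseteq,N_\supseteq)$, and each valuation below it can be tested on region automata.

Suppose that $u$ is in the class and has an entry above $N_\supseteq$. In a U-PTA, decreasing this entry by one keeps $u$ in both Sub and Sup. In an L-PTA, increasing it does. So $u$ is not optimal. ∎

We first study one parameter and an arbitrary regular language $K$.

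### 3.1 A Finite Abstraction

Let $\mathcal B$ be an L-PTA or U-PTA with one parameter, and let $\mathrm{Lang}_n$ be its language for the value $n$.

A path is *admissible* if some timing satisfies its non-parametric atoms. A *weak timing* is an integer timing that satisfies the non-strict versions of these atoms. A delay is *long* if it exceeds $M$. Replacing a long delay by another long delay does not affect any non-parametric atom.

The following lemma is a form of digitization [HMP92].

**Lemma 3.3.**

1. *A path that is feasible for $n$ is admissible. It has a weak timing whose tests all last at most $n+M$ (U-PTA), or at least $n-M$ (L-PTA).*
2. *An admissible path is feasible for $n$ if it has a weak timing whose tests all last at most $n-M-1$ (U-PTA), or at least $n+M+1$ (L-PTA).*

*Proof.* For (1), round all dates down. This preserves every inequality $t_i-t_j\le c$ with $c\in\mathbb Z$.

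For (2), let $t$ be the weak timing, and let $t'$ witness admissibility. For $0<\varepsilon\le1$, the timing $(1-\varepsilon)t+\varepsilon t'$ satisfies the non-parametric atoms. For small $\varepsilon$ it also satisfies the parametric ones, because $t$ satisfies them strictly. ∎

Delete the parametric atoms of $\mathcal B$ and take the region automaton. Add a component storing an integer value for each clock, capped at $M+1$. A transition chooses an edge and a delay in $\{0,\dots,M+1\}$. It follows this edge in the region automaton, and checks the non-strict guard on the integer component.

Call the result $\mathcal D$. Its runs describe exactly the admissible paths with a weak timing whose delays are at most $M+1$.

To control all tests with one counter, we adapt the alternating-colour technique of [KPV09]. Let $\mathcal C$ be $\mathcal D$ with the option to *mark* any transition, subject to a rule on each test $(j,i)$. The *inner marks* of the test are the marks on $e_{j+1},\dots,e_{i-1}$.

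- In a U-PTA, the test must have at most one inner mark.
- In an L-PTA, it must have at least two inner marks, or one of $e_{j+1},\dots,e_i$ must have a long delay.

These rules need a bounded amount of information per clock. Hence $\mathcal D$ and $\mathcal C$ have at most $s=M^{\mathrm{poly}(h)}$ states.

Cutting a run after each marked transition splits it into *phases*. The *cost* of the run is the largest total delay of a phase.

The next lemma is the one-counter case of Bojańczyk's proof of limitedness [Boj15]. We repeat the argument because we need its bound.

**Lemma 3.4.** *Let $K$ be recognised by a complete deterministic automaton with $\kappa$ states. Suppose that, for some $\theta$, every word of $K$ has a run of cost at most $\theta$ in $\mathcal C$. Then this holds for $\theta_0=(M+1)\kappa\,2^{\mathrm{poly}(s)}$.*

*Proof.* In each round of a game, Adam plays a letter and Eve answers with a set of transitions reading it. A run from the initial state is *selected* if its $i$-th transition belongs to her $i$-th answer, for all $i$. Eve wins if:

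- (i) every prefix of Adam's word that is in $K$ has a selected run;
- (ii) no infinite selected run has finitely many marks and infinitely many positive delays.

We first give her a winning strategy. The *load* of a run is its total delay after its last mark, or since the start if it has none. Let $\mu_w(q)$ be the least load of a run on $w$ that ends in $q$ and has cost at most $\theta$, or $\infty$ if there is no such run. A smaller load never prevents an extension, so $\mu_{wa}$ is determined by $\mu_w$ and $a$.

After $wa$, Eve answers with the transitions $q\to q'$ that, taken with load $\mu_w(q)$, respect the bound $\theta$ and produce load $\mu_{wa}(q')$. By induction, the selected runs on $w$ have cost at most $\theta$ and least load, and they reach every state where $\mu_w$ is finite. So Eve wins.

Condition (i) is checked by a subset construction. The negation of (ii) is recognised by a Büchi automaton with $O(s)$ states. By determinisation [Pit07], the winning condition has a deterministic parity automaton with $\sigma=\kappa2^{\mathrm{poly}(s)}$ states. Parity games are positionally determined, so Eve has a winning strategy that uses this automaton as its memory.

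Consider a run selected by this strategy. Suppose that one of its phases has more than $s\sigma$ transitions with positive delay. Two of them start with the same state and memory. By repeating the factor between them forever, Adam violates (ii). Thus every selected run has cost at most $(M+1)s\sigma$, and (i) concludes the proof. ∎

### 3.2 Thresholds for One Parameter

**Proposition 3.5.** *With $K$ and $\kappa$ as above, there is a polynomial $g=g(h)$ such that:*

- *(a) the truth of $\mathrm{Lang}_n\subseteq K$ is the same for all $n\ge\kappa M^g$;*
- *(b) the truth of $K\subseteq\mathrm{Lang}_n$ is the same for all $n\ge\kappa2^{M^g}$;*
- *(c) for a U-PTA, whether $K\subseteq\mathrm{Lang}_n$ for some $n$ is decidable in space polynomial in $M^g+\kappa$.*

Item (a) is essentially the threshold of [BLT09], applied to a product automaton.

*Proof for U-PTA.* (a) Suppose that some $\mathrm{Lang}_n$ contains a word outside $K$. Then $\mathcal D$ has a run on a word outside $K$, and hence one of length less than $s\kappa$. Its tests last at most $(M+1)s\kappa$. By Lemma 3.3, its path is feasible for every value from $(M+1)(s\kappa+1)$ on.

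(b) Suppose that $K\subseteq\mathrm{Lang}_n$, and let $w\in K$. Apply Lemma 3.3(1) and shorten the long delays to $M+1$. This gives a run of $\mathcal D$ on $w$ whose tests last at most $n+M$.

Mark a transition whenever it brings the total delay of the current phase above $n+M$. No test has two inner marks, since these would enclose a whole phase. We obtain a run of $\mathcal C$ of cost at most $n+2M+1$.

By Lemma 3.4, every word of $K$ then has a run of cost at most $\theta_0$. Each test of such a run meets at most two phases, so it lasts at most $2\theta_0$. Lemma 3.3(2) gives $K\subseteq\mathrm{Lang}_{2\theta_0+M+1}$.

(c) By the proof of (b), we must check that every word of $K$ has a run of cost at most $\theta_0$. A counterexample $w$ can be guessed letter by letter, storing only $\mu_w$ for the bound $\theta_0$ and a state of the automaton for $K$. Savitch's theorem concludes.

*Proof for L-PTA.* (a) Let $S=s\kappa$, and suppose that $w\in\mathrm{Lang}_n\setminus K$ with $n\ge M(2S+4)$. We show that $\mathrm{Lang}_{n'}\not\subseteq K$ for every $n'$.

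Take the weak timing given by Lemma 3.3(1), shorten its long delays to $M+1$, and mark every $(S+1)$-th transition with positive delay. A test without a long delay contains at least $2S+3$ positive delays, and hence two inner marks. So we have a run of the product of $\mathcal C$ with the automaton for $K$.

Each phase ending in a mark has $S+1$ transitions with positive delay. It therefore contains an unmarked cycle of the product with positive total delay. Iterate these cycles until all such phases last at least $n'+M+1$. The result is still a run of the product, on a word outside $K$.

Now stretch each long delay to $n'+M+1$. Every test contains a long delay or a whole phase ending in a mark. By Lemma 3.3(2), the word is in $\mathrm{Lang}_{n'}$.

(b) Let $\mathrm{Lang}_\infty$ be the set of words with an unmarked run in $\mathcal C$. Stretching long delays shows that $\mathrm{Lang}_\infty\subseteq\mathrm{Lang}_n$ for all $n$.

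Conversely, let $w\in\mathrm{Lang}_n$ with $n>M(|w|+1)$. Lemma 3.3(1) gives a weak timing whose tests last more than $M|w|$, so each contains a long delay. Hence $w\in\mathrm{Lang}_\infty$.

If $K\not\subseteq\mathrm{Lang}_n$ for some $n$, then $K\not\subseteq\mathrm{Lang}_\infty$. The subset construction gives a witness of length less than $\kappa2^s$. This witness is outside $\mathrm{Lang}_{n'}$ for all $n'>M\kappa2^s$. ∎

### 3.3 From One Parameter to Several

We bound the coordinates one at a time, in the manner of Valk and Jantzen [VJ85].

*Proof of Theorem 3.1.* The language $K=\mathrm{Lang}(v)$ has a deterministic automaton with $\kappa\le2^{M^{\mathrm{poly}(h)}}$ states.

Let $H\ge M$. Fix some parameters to values at most $H$, and give all the others a common value $n$. This yields a one-parameter automaton with constants at most $2H\le H^2$. By Proposition 3.5, after enlarging $g$, membership of the resulting valuation does not depend on $n$ once $n\ge F(H)$, where
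$$F(H)=\kappa H^g\ \text{ for Sub},\qquad F(H)=2^{H^g}\ \text{ for Sup}.$$

Let $S$ be the set under study or its complement, whichever is upward closed. Any bound on the entries of the minimal elements of $S$ is a cut-off. Let $u$ be such an element, with coordinates ordered so that $u_1\le\dots\le u_k$.

We claim that, for $0\le j<k$, if $u_1,\dots,u_j\le H$ then $u_{j+1}\le F(H)$. Indeed, $(u_1,\dots,u_j,n,\dots,n)$ is in $S$ for large $n$, and hence for $n=F(H)$. If $u_{j+1}>F(H)$, this contradicts minimality. So all entries of $u$ are at most the iterate $F^k(M)$.

For Sub, we get $F^k(M)\le(\kappa M)^{(g+1)^k}\le2^{M^{\mathrm{poly}(h)}}$, since $k\le h$.

For Sup, the inequality $2g\le H^g$ gives $F(H)^{2g}\le2^{H^{2g}}$. By induction, $F^j(M)\le\exp_j(M^{2g})$. This settles L-PTA.

In a U-PTA, $S=\mathrm{Sup}$ contains $v$, so minimality forces $u_1\le M$. Only $k-1$ iterations of $F$ are then needed. ∎

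## 4 Non-Elementary Optimal Valuations

We show that the heights in Theorem 3.1(2) and Corollary 3.2 cannot be lowered.

**Theorem 4.1.** *Let $k\ge1$ and let $m\ge2$ be even. There are integers $\lambda_j\ge\exp_j(m)$ for which one can build:*

1. *an L-PTA with $k$ parameters in which the class of $(0,\dots,0)$ is $\{u\mid u\le_{\rm lex}(\lambda_1,\dots,\lambda_k)\}$;*
2. *a U-PTA with $k+1$ parameters in which the class of $(1,0,\dots,0)$ is $\{u\mid u\ge_{\rm lex}(0,\lambda_1,\dots,\lambda_k)\}$.*

*Both have three clocks, constants at most $m+2$, and size polynomial in $k+\log m$. In particular, $(\lambda_1,\dots,\lambda_k)$ and $(0,\lambda_1,\dots,\lambda_k)$ are optimal valuations.*

The idea is that a parameter at its optimal value lets the automaton measure a distance exactly. The automaton uses this to check an exponentially longer word, whose length fixes the optimal value of the next parameter. We give the construction for all $k\ge0$.

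### 4.1 Nested Counters

We use Stockmeyer's nested counters [Sto74]. The alphabet $\Gamma$ has *digits* $0_j,1_j$ for $-1\le j\le k$, and opening letters $[_j$ for $0\le j\le k$.

A $(-1)$-block is a single digit of level $-1$. For $j\ge0$, a *$j$-block* is a word $[_j\,b_1\cdots b_r\,d$, where $r\ge1$, the *children* $b_i$ are $(j-1)$-blocks, and $d$ is a digit of level $j$. Its *content* is the sequence of the last letters of its children. We read the content as a binary number, least significant digit first.

Let $n_j=\exp_j(m)$. A $0$-block is *correct* if it has $m$ children. For $j\ge1$, a $j$-block is *correct* if its children are correct and have contents $0,1,\dots,n_j-1$, in this order. Correct $j$-blocks exist and all have length $\lambda_j$, where
$$\lambda_{-1}=1,\qquad \lambda_j=n_j\lambda_{j-1}+2.$$
For $j\ge0$, this length is even and at least $n_j$. We write $\lambda=(\lambda_1,\dots,\lambda_k)$.

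A block of level at least $1$ is *framed* if its first child has content in $0^+$, and its last child is the only one with content in $1^+$.

Consider consecutive children with contents $\beta$ and $\beta'$. The digit *expected* at index $r$ of $\beta'$ is $1-\beta_r$ if $\beta_1\cdots\beta_{r-1}\in1^*$, and $\beta_r$ otherwise. A *mismatch* is an index at which $\beta'$ has the other digit.

A block of level at least $1$ with correct children is correct exactly when it is framed and has no mismatch.

### 4.2 Comparing Positions with One-Sided Bounds

We write $\lhd$ for $\le$ in the U-PTA and for $\ge$ in the L-PTA. We let $p_0$ denote the constant $\lambda_0=m+2$.

The clocks are $x,y,z$. Every edge resets $z$ and requires $z=1$ or $z=2$, which fixes its delay. The delay is $1$ unless stated otherwise, so that $x$ can measure the length of a factor.

To detect a mismatch, we must check that position $i$ of a $j$-block $b$ equals position $i'$ of the next $j$-block $b'$. We replace this equality by two bounds in the same direction, as is done for min-plus automata [Kro94]. Since clocks cannot be stopped independently, we obtain the two bounds by changing the reading speed:

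- the letters of $b$ up to position $i$ have delay $2$;
- the following letters, up to position $i'$ of $b'$, have delay $1$;
- the remaining letters of $b'$ have delay $2$.

Clock $y$ is reset at position $i$ of $b$, and $y\lhd p_j$ is required at position $i'$ of $b'$.

Clock $x$ is reset on the letter before $b$. On two letters of $bb'$, chosen nondeterministically, the automaton requires $x\lhd p_j$ and resets $x$. It requires $x\lhd p_j$ a third time on the last letter of $b'$.

**Lemma 4.2.** *If $|b|=|b'|=\lambda_j$ and $p_j$ has value $\lambda_j$, these constraints can be met if and only if $i=i'$.*

*Proof.* The tested value of $y$ is $\lambda_j-i+i'$. The three tested values of $x$ add up to
$$2i+(\lambda_j-i+i')+2(\lambda_j-i')=3\lambda_j+i-i'.$$
The constraints thus imply $i'\lhd i$ and $i\lhd i'$.

Conversely, let $i=i'$, and count time from the letter before $b$. As $\lambda_j$ is even, a letter is read at every even date in $(0,3\lambda_j]$. Reset $x$ at dates $\lambda_j$ and $2\lambda_j$. ∎

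### 4.3 The Automaton

The automaton $\mathcal A_k$ starts by choosing a branch. One branch reads all of $\Gamma^*$. The others may *accept* the word $w$ read so far, by reading an end marker $\dashv$ and stopping. The language is therefore $\Gamma^*\cup\{w{\dashv}\mid w\text{ is accepted}\}$.

The accepting branches are the following.

- **Shape** accepts if $w$ is not a block of level at least $0$. It also accepts if $w$ contains an unframed block of level at least $1$, or a $0$-block whose length is not $\lambda_0$.
- **Cmp$_j$**, for $0\le j<k$, guesses consecutive $j$-blocks $b,b'$ and a digit of the content of $b$, and computes the expected digit for that index. It guesses a digit of the content of $b'$ that differs from the expected one. It accepts if the two positions pass the comparison of Section 4.2.
- **Len$_j$**, for $0\le j\le k$, accepts if $w$ is a $j$-block and $|w|\lhd p_j$.
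- **Slack$_j$**, for $1\le j\le k$, accepts if $w$ contains a $j$-block $b$ with $|b|<p_j$ (U-PTA), or with $|b|>p_j$ (L-PTA).

Here a word contains itself. Recognising blocks only requires remembering the outermost level and the previous letter, so the size is polynomial in $k+\log m$.

**Lemma 4.3.** *The automaton $\mathcal A_k$ accepts every word under $u$ if and only if $u\ge_{\rm lex}\lambda$ (U-PTA), or $u\le_{\rm lex}\lambda$ (L-PTA).*

*Proof.* We treat the U-PTA. For the L-PTA, reverse all comparisons with parameters. Let $j$ be the first index with $u_j\ne\lambda_j$, or $k+1$ if $u=\lambda$.

In a correct $i$-block, the $r$-th digit of the content is at position $1+r\lambda_{i-1}$. So Lemma 4.2 gives the following, for $i<j$: on a block whose $i$-blocks are all correct, Cmp$_i$ accepts exactly when two consecutive $i$-blocks have a mismatch.

Let $w$ be a rejected word. Since Shape rejects it, $w$ is a block, its $0$-blocks are correct and its higher blocks are framed. By induction using Cmp$_i$, all its blocks of level at most $j$ are correct. Its own level is at least $j$, since Len$_i$ accepts the correct $i$-blocks for $i<j$.

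If $u=\lambda$, there is no such word. If $u_j>\lambda_j$, there is none either, because $w$ contains a correct $j$-block and Slack$_j$ accepts it.

Finally, let $u_j<\lambda_j$, and let $w$ be a correct $j$-block. Shape rejects it. So does every Cmp$_i$, as $w$ has no mismatch below level $j$ and no two consecutive blocks of level $j$ or more. Len$_j$ rejects it because $\lambda_j>u_j$. For $i\le j$, Slack$_i$ rejects it because $\lambda_i\ge u_i$. No other branch applies, so $w$ is rejected. ∎

*Proof of Theorem 4.1.* Item 1 is Lemma 4.3, since $(0,\dots,0)\le_{\rm lex}\lambda$. For item 2, add a *switch*: a new first parameter $q$, and a branch that accepts every word if $q\ge1$. ∎

**Remark 4.4.** The blow-up does not come from using boxes. Suppose that a finite union of rational polyhedra in $\mathbb R_{\ge0}^k$ has the class of item 1 as its set of integer points. Then $\lambda$ is a vertex of the integer hull of one of these polyhedra. Such vertices have size polynomial in the description of the polyhedron [Sch86, §17.1]. So exact synthesis with polyhedral output has non-elementary output size.

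## 5 Complexity of the Preservation Problems

**Theorem 5.1.** *For L-PTA and for U-PTA, with integer parameters and finite runs, the preservation problem is EXPSPACE-complete for $k=1$. It is 2-EXPSPACE-complete for each fixed $k\ge2$, and when $k$ is part of the input.*

**Theorem 5.2.** *In the same setting, for each fixed $k\ge1$, class equality is $k$-EXPSPACE-complete for U-PTA and $(k+1)$-EXPSPACE-complete for L-PTA. It is TOWER-complete when $k$ is part of the input.*

### 5.1 Upper Bounds

Let $u$ have entries at most $H$, where $H\ge M$. Inclusion of nondeterministic finite automata is in PSPACE. Hence membership of $u$ in Sub or in Sup can be tested in space $H^{\mathrm{poly}(h)}$.

For Sub, space polynomial in $M^{\mathrm{poly}(h)}+\log H$ suffices. To find a counterexample, guess a run of the region automaton for $u$, while tracking the set of states reached in the region automaton for $v$.

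*Class equality.* Enumerate the valuations $u$ below a common cut-off. For each automaton, test whether $\min(u,N_\subseteq)\in\mathrm{Sub}$, which takes exponential space. Then test whether $\min(u,N_\supseteq)\in\mathrm{Sup}$, which takes space $N_\supseteq^{\mathrm{poly}(h)}$. As $M$ is at most exponential in the input size, this gives the bounds of Theorem 5.2.

*Preservation.* For $k=1$ the class is an interval, so it suffices to test the neighbours of $v$.

For general $k$, put $N=N_\subseteq$. This is doubly exponential in the input size and exceeds $M$. In particular, $u\neq v$ implies $\min(u,N)\ne v$.

In an L-PTA, if $u$ is in the class then so is $\min(u,N)$, because Sup is downward closed. It suffices to search $\{0,\dots,N\}^k$.

In a U-PTA, for $u\in\{0,\dots,N\}^k$, let $u[n]$ be obtained by replacing the entries equal to $N$ with $n$. Recall that $N$ is a cut-off for Sub and that Sup is upward closed. So the class has a second element exactly when some $u\ne v$ in $\mathrm{Sub}\cap\{0,\dots,N\}^k$ satisfies $u[n]\in\mathrm{Sup}$ for some $n$. Proposition 3.5(c) decides the last condition in doubly exponential space.

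### 5.2 Lower Bounds

We reduce from corridor tiling. An instance consists of a set $T$ of tiles, horizontal and vertical compatibility relations, an initial tile, a final tile, and an even $m\ge 2$ in binary. It asks for a compatible tiling with $\exp_k(m)$ columns and any positive number of rows, starting with the initial tile and ending with the final one.

By the usual encoding of machine configurations as rows [vEB97], this is $(k+1)$-EXPSPACE-hard for fixed $k\ge0$, and TOWER-hard when $k$ is part of the input.

Build $\mathcal T_k$ from $\mathcal A_k$ as follows.

- The digits of level $k-1$ now range over $T$. They play no role in the correctness of blocks of level at most $k$, so the content of a correct $k$-block is an arbitrary row.
- We add a level $k+1$, and extend Shape to it. A $(k+1)$-block is *framed* if its rows are horizontally compatible and its first and last tiles are the prescribed ones.
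- We add the branch Cmp$_k$, where a mismatch is a vertical incompatibility. We add neither Len$_{k+1}$ nor Slack$_{k+1}$.

For $u\neq\lambda$, the proof of Lemma 4.3 is unchanged. For $u=\lambda$, it shows that the rejected words are exactly the framed $(k+1)$-blocks with correct children and no mismatch. These encode the tilings. Hence:

> $(*)$ For $u\ne\lambda$, $\mathcal T_k$ accepts every word exactly when $\mathcal A_k$ does. For $u=\lambda$, it accepts every word exactly when there is no tiling.

*Class equality.* For L-PTA, compare $\mathcal A_k$ and $\mathcal T_k$ with reference $(0,\dots,0)$. For U-PTA, compare $\mathcal A_{k-1}$ and $\mathcal T_{k-1}$, both with a switch, with reference $(1,0,\dots,0)$. By $(*)$, the classes are equal exactly when there is no tiling. This completes the proof of Theorem 5.2. ∎

*Preservation.* We combine automata by entering each through its own fresh letter, with delay $1$ and with all clocks reset. The class of the combination is the intersection of the classes. We write $\mathrm{flag}(\varphi)$ for an automaton that reads one letter, with delay $1$, exactly when the parameters satisfy $\varphi$. A disjunction is realised by parallel edges.

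For one parameter $q$, we use the parameter-free automaton $\mathcal T_0$. This case amounts to the known EXPSPACE-hardness of untimed universality, due to Brenguier and Sankur (see [San11]).

- For U-PTA, give $\mathcal T_0$ a switch, combine it with $\mathrm{flag}(q\ge2)$, and take reference $1$.
- For L-PTA, add a branch accepting every word if $q\le0$, and take reference $0$.

In both cases, a second valuation exists exactly when there is no tiling.

For two parameters $(q,p)$, where $p=p_1$, take reference $(1,0)$. Let $\mathcal A^-$ be $\mathcal A_1$ without Len$_1$. It always accepts the words that are not correct $1$-blocks, and it accepts the correct $1$-blocks only through Slack$_1$. We combine the three components below.

| U-PTA component | Its class |
|---|---|
| $\mathcal T_1$ with a switch | $q\ge1$, or $p>\lambda_1$, or ($p=\lambda_1$ and no tiling) |
| $\mathcal A^-$ | $p\le\lambda_1$ |
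| $\mathrm{flag}(q\ge2\lor(q\ge1\land p\ge1))$ | $q=0$, or $(q,p)=(1,0)$ |

| L-PTA component | Its class |
|---|---|
| $\mathcal T_1$ | $p<\lambda_1$, or ($p=\lambda_1$ and no tiling) |
| $\mathcal A^-$, with Slack$_1$ also requiring $q\le0$ | $q\ge1$, or $p\ge\lambda_1$ |
| $\mathrm{flag}(q\le0\lor(q\le1\land p\le0))$ | $q=0$, or $(q,p)=(1,0)$ |

In both cases the only candidate besides $(1,0)$ is $(0,\lambda_1)$. It is in the class exactly when there is no tiling, which gives 2-EXPSPACE-hardness.

Any further parameter $r$ is fixed to its reference value $0$ by $\mathrm{flag}(r\ge1)$ or $\mathrm{flag}(r\le0)$. This completes the proof of Theorem 5.1. ∎

### 5.3 Trace Preservation

**Proposition 5.3.** *Theorems 3.1, 4.1, 5.1 and 5.2 and Corollary 3.2 also hold for the traces of finite runs, except for the bound of three clocks in Theorem 4.1.*

*Proof.* For the upper bounds, label each edge with its letter and its target location.

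For the lower bounds, we store the location in clocks, following an idea of [ALM20]. In our constructions every edge has a fixed delay $d\in\{1,2\}$. Add a clock $x_\ell$ for each location $\ell$, and keep only two locations.

One edge, of delay $1$, leads from the first location to the second. It resets the original clocks and the clock of the original initial location. Each original edge from $\ell$ to $\ell'$ becomes a loop on the second location, which also requires $x_\ell=d$ and resets $x_{\ell'}$.

After each step, the clock of the simulated location is $0$ and the other new clocks are at least $1$. So the simulation is exact. Two valuations give the same traces in the new automaton exactly when they give the same language in the old one. ∎

## 6 Undecidability for Maximal Runs

The main definition of the language in [ALM20] uses *maximal* runs. These are the infinite runs, together with the finite runs after which no edge can be taken, whatever the delay. Observing that a run is stuck reveals that a guard has failed, and so tests a parameter in the forbidden direction.

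**Theorem 6.1.** *For the language of maximal runs, the preservation problem is undecidable for nondeterministic U-PTA and for nondeterministic L-PTA with one parameter. This holds whether the parameter ranges over $\mathbb N$ or over $\mathbb Q_{\ge0}$.*

*Proof.* Consider a deterministic Turing machine that runs forever on an initially blank, one-way infinite tape. It is undecidable whether it visits only finitely many cells.

Let $\Gamma$ consist of the tape symbols, the head symbols (pairs of a state and a tape symbol) and a separator $\#$. Let $\square$ be the blank and $\iota$ the initial head symbol. Let $f:\Gamma^3\to\Gamma$ give the next content of a cell from that cell and its neighbours. We set $f(\cdot,\#,\cdot)=\#$, and treat a neighbouring $\#$ as a cell without the head.

For $n\ge3$, a word $w$ is *$n$-valid* if:

1. it starts with $\#\,\iota\,\square^{n-2}\,\#$;
2. $w_{i+n}=f(w_{i-1},w_i,w_{i+1})$ whenever $2\le i\le|w|-n$;
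3. it contains a head symbol immediately followed by $\#$.

Conditions 1 and 2 force $w$ to list the successive configurations on $n-1$ cells, at least until the head reaches the last cell. So an $n$-valid word exists exactly when the head reaches cell $n-1$.

Our automaton has clocks $x$ and $z$. It reads the letters of $\Gamma$ with delays $0$ or $1$, enforced by $z$, which is reset at each step. It never resets $x$. By using delay $1$ on one factor only, it ends with the length of that factor in $x$. It has four branches, each ending with a condition $\varphi$.

- The first checks that $w\notin\#\iota\square^+\#\Gamma^*$ or that condition 3 fails. Here $\varphi$ is true.
- The second measures the distance between the first two separators. It chooses $\varphi$ to be $x\le p+1$ or $x\ge p+3$.
- The third guesses $2\le i<i'$ with $w_{i'}\ne f(w_{i-1},w_i,w_{i+1})$ and measures $i'-i$. Here $\varphi$ is $x=p+2$.
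- The fourth reads any word in zero time. Here $\varphi$ is $x=p$.

Write $\varphi=\varphi_1\land\varphi_2$, where $\varphi_1$ is an inequality in the allowed direction and $\varphi_2$ is one in the opposite direction. Either may be true. Then $\neg\varphi_2$ is an allowed atom, or is false.

At the end of the branch, an edge labelled $\dashv$ with guard $z=0\land\varphi_1$ enters a new *verdict* location. Its only outgoing edge is labelled $\dashv$, has guard $z=0\land\neg\varphi_2$, and leads to a sink. The run can get stuck in the verdict location exactly when $\varphi$ holds.

Every other location, including the sink, has an unguarded edge labelled $\dashv$ to the sink. A last branch loops on all of $\Gamma$. The language of maximal runs is thus
$$\Gamma^\omega\ \cup\ \Gamma^*{\dashv}^\omega\ \cup\ E_p{\dashv},$$
where $E_p$ is the set of words on which some branch ends with $\varphi$ true.

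The fourth branch gives $E_0=\Gamma^*$. For an integer $p\ge1$, $E_p$ is the set of words that are not $(p+2)$-valid. For a non-integer $p>0$, the word $\#\iota\square^{\lceil p\rceil}\#\iota\#$ is outside $E_p$.

Hence some $p\ne0$ gives the same language as $0$ exactly when the machine visits finitely many cells. ∎

**Remark 6.2.** For maximal runs, comparing with the two neighbours is insufficient even in a deterministic U-PTA. Take an $a$-edge with guard $x\le p\land x\le2$. Follow it by either a $b$-edge with guard $x\le1$ or a $c$-edge with guard $x\le p-1$, both leading to an unguarded $b$-loop. There are no resets.

The values $1$ and $3$ both give $\{ab^\omega,acb^\omega\}$. The value $0$ loses $acb^\omega$, and the value $2$ adds the word $a$. The neighbour test of [ALM20] should therefore be read for finite runs.

## 7 Conclusion and Perspectives

The table summarises our results. All rows but the last concern integer parameters and finite runs, and hold for both languages and traces. All complexity entries are completeness results.

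| | U-PTA | L-PTA |
|---|---|---|
| Class of a valuation | computable | computable |
| Worst-case tower height of optimal valuations, over $M$ | $k-1$ | $k$ |
| Preservation, $k=1$ | EXPSPACE | EXPSPACE |
| Preservation, $k\ge2$ or $k$ in the input | 2-EXPSPACE | 2-EXPSPACE |
| Class equality, fixed $k$ | $k$-EXPSPACE | $(k+1)$-EXPSPACE |
| Class equality, $k$ in the input | TOWER | TOWER |
| Language preservation for maximal runs | undecidable | undecidable |

**Future Work.** We have not treated rational parameters with finite runs, the robust problems of [ALM20], or the traces of maximal runs. Our lower bounds use nondeterminism and two clocks compared with parameters. It remains to determine how large the optimal valuations can be without one of these.
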